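\documentclass[a4paper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{dfn}[thm]{Definition}
\setlist[enumerate]{label=\textup{(\roman*)}}
\DeclareMathOperator{\Lip}{Lip}
\newcommand{\eps}{\varepsilon}
\newcommand{\RR}{\mathbb R}
\newcommand{\ZZ}{\mathbb Z}
\newcommand{\FF}{\mathbb F}
\newcommand{\EE}{\mathbb E}
\newcommand{\X}{\mathcal X}
\newcommand{\Y}{\mathcal Y}
\newcommand{\LL}{\mathcal L}
\newcommand{\Emp}{\mathcal E}
\newcommand{\POT}{\mathrm{POT}}
\newcommand{\MW}{\mathrm{MW}}
\newcommand{\MGW}{\mathrm{MGW}}
\newcommand{\ee}{\mathbf e}

\title{\bf Undecidability of Isometric Embedding into Nonnegatively Curved Spaces, the Wasserstein Space over $\RR^3$, and Spaces of Gaussian Mixtures}
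\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Schoenberg's criterion decides whether a finite metric space is Euclidean. We show that optimal transport admits no such criterion from dimension three on. For each fixed $d\geq3$, no algorithm decides whether a finite metric space with rational squared distances embeds isometrically into the quadratic Wasserstein space over $\RR^d$. The same holds for partial optimal transport with quadratic cost, for the balanced and partial mixture Wasserstein distances between Gaussian mixtures in each fixed dimension $d\geq2$, and for the balanced and partial mixture Gromov--Wasserstein distances with outer exponent two in unrestricted dimension. Moreover, no algorithm decides whether such a space embeds isometrically into some Alexandrov space of nonnegative curvature. This gives a negative answer to the algorithmic form of a question of Gromov. All results concern exact embeddings, and the number of points is part of the input. The proof encodes a Turing machine in the holonomy of optimal matchings between point clouds.
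\end{abstract}

\section{Introduction}\label{sec:introduction}

Transport distances turn a collection of probability measures into a matrix, and many methods of data analysis use only that matrix. The inverse operation is also in use: a finite metric space is represented by point clouds \cite{frogner} or by Gaussian mixtures \cite{kratsios} whose transport distances reproduce the given ones. Both operations lead to the \emph{realization problem} for a space $\Y$ with a distance $d$. Given a rational symmetric $K\times K$ matrix $D$, one has to decide whether there are $y_1,\ldots,y_K\in\Y$ with
\begin{equation}\label{eq:realization}
 d(y_i,y_j)^2=D_{ij}\qquad(1\leq i,j\leq K).
\end{equation}
For Hilbert space, Schoenberg \cite{schoenberg} reduced \eqref{eq:realization} to the positive semidefiniteness of one matrix. Through quantile functions, the same test solves the problem for the quadratic Wasserstein distance $W_2$ on the real line.

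For Gaussian mixtures, transport is usually computed between components. This gives the mixture Wasserstein distance \cite{chen,delon} and the mixture Gromov--Wasserstein distance \cite{salmona}. Yachimura and Zou \cite{yz} recently developed partial versions of both. They regard a mixture as the finite metric measure space of its components and prove that their partial Gromov--Wasserstein distance is a metric on these spaces up to isomorphism. One then wants to know which constraints, beyond the triangle inequality, the resulting distance matrices obey. Each entry is the value of a finite linear or quadratic program, so an effective description might be expected.

The best known constraints come from curvature, since the Wasserstein space $\mathcal P_2(\RR^d)$ is nonnegatively curved in the sense of Alexandrov \cite[Section~7.3]{ags}. Gromov \cite[Section~1.19$_+$]{gromov} asked for a description of the finite subsets of spaces with a given curvature bound. In nonnegative curvature, the inequalities of Lang--Schroeder and Sturm \cite{lang,sturm} are necessary, and Lebedeva and Petrunin \cite{lp} proved them sufficient for five points. Andoni, Naor, and Neiman \cite{ann} studied the quadratic inequalities valid in such spaces and showed that the square root of every finite metric embeds almost isometrically into $\mathcal P_2(\RR^3)$. Lebedeva, Petrunin, and Zolotov \cite{lpz} introduced tree comparisons, which characterize the quotients of subsets of Hilbert space. Zolotov \cite{zolotov} asked for a synthetic description of the finite spaces that embed almost isometrically into Wasserstein spaces over Euclidean spaces.

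The closest earlier result concerns the opposite curvature bound. The recent preprint \cite{cat} proves that isometric embeddability into geodesic $\mathrm{CAT}(0)$ spaces is undecidable, even for squared distances in a fixed finite set. It reduces a word problem to a finite list of candidate metric spaces, and our reduction has the same format. However, a lower curvature bound calls for a different obstruction. In addition, our positive instances must be built in a prescribed space of measures of fixed ambient dimension.

In this paper we prove that the realization problem is undecidable in nonnegative curvature and for quadratic transport distances. Theorem~\ref{thm:main} has two parts. First, no algorithm separates the $W_2$ distance matrices of point clouds in $\RR^4$ from the matrices that occur in no nonnegatively curved space. Second, no algorithm separates those of point clouds in $\RR^3$ from the matrices that violate a tree comparison. Every class lying between the two sides is therefore undecidable. Theorem~\ref{thm:transport} applies this to $W_2$ and partial transport for fixed $d\geq3$, and to the balanced and partial mixture Wasserstein distances for fixed $d\geq2$. It also covers the balanced and partial mixture Gromov--Wasserstein distances with outer exponent two in unrestricted dimension. Throughout, $K$ is part of the input and \eqref{eq:realization} must hold exactly.

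The mechanism is as follows. We place points along a two-dimensional complex with fundamental group $\Gamma$ and require neighboring points to be in Euclidean position with one additional point $o$. In nonnegative curvature, every geodesic from $o$ can then be moved along the complex, so $\Gamma$ acts on the geodesics from $o$ to a base point. One linear inequality between squared distances states that a given $w\in\Gamma$ acts nontrivially, which is impossible if $w=1$. Conversely, an action of $\Gamma$ on a finite set gives point clouds whose optimal matchings have this action as holonomy. The finite set has no computable size bound, so we construct groups whose actions have computable Lipschitz constants instead.

Section~\ref{sec:preliminaries} fixes the notation. Section~\ref{sec:group} constructs the group, and Section~\ref{sec:holonomy} proves the obstructions. Section~\ref{sec:realization} builds the point clouds. Section~\ref{sec:undecidability} proves the main theorem, which Section~\ref{sec:mixtures} applies to partial and mixture distances. Section~\ref{sec:conclusions} lists the cases left open.

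\section{Preliminaries}\label{sec:preliminaries}

Our Turing machines are deterministic and start at the first cell of a blank one-sided tape. A head that tries to leave the tape stays in place. A machine accepts, rejects, or runs forever. We use the standard fact that the first two cases are \emph{recursively inseparable}: no always terminating algorithm answers yes for all accepting machines and no for all rejecting ones. Finite metric spaces are always specified by rational squared distances.

\subsection{Curvature and tree comparison}

Geodesics are minimizing and have constant speed on $[0,1]$. A geodesic metric space is \emph{nonnegatively curved} if, for every point $z$ and geodesic $\eta$,
\begin{equation}\label{eq:concavity}
 t\longmapsto d(z,\eta_t)^2-t^2d(\eta_0,\eta_1)^2\quad\text{is concave}.
\end{equation}
Every complete length space of nonnegative Alexandrov curvature embeds isometrically into such a space, namely its ultrapower; see \cite{akp}.

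In any metric space, $a$ lies \emph{between} two distinct points $x$ and $b$ if $d(x,a)=t\,d(x,b)$ and $d(a,b)=(1-t)d(x,b)$ for some $t\in(0,1)$. We then put
\begin{equation*}
 S(z;x,a,b)=d(z,a)^2-(1-t)d(z,x)^2-t\,d(z,b)^2+t(1-t)d(x,b)^2.
\end{equation*}
One always has $S(b;x,a,b)=0$. In a nonnegatively curved space $S\geq0$, and $S=0$ forces the function in \eqref{eq:concavity} to be affine along every geodesic from $x$ to $b$ through $a$.

\begin{dfn}[\cite{lpz}]
A space $\Y$ satisfies \emph{all tree comparisons} if the following holds. For every finite tree with vertices $v$ labeled by points $y_v\in\Y$, there are points $p_v$ in a Hilbert space such that $\|p_u-p_v\|\geq d(y_u,y_v)$ for all $u,v$, with equality when $u$ and $v$ are adjacent.
\end{dfn}

\subsection{Empirical measures}

An \emph{empirical measure}, or point cloud, is a measure $\frac1N\sum_{i=1}^N\delta_{x_i}$, with repetitions allowed. Let $\Emp_d(r)$ be the set of empirical measures supported in the closed ball of radius $r$ about $0\in\RR^d$, with the metric $W_2$. We regard $\RR^3$ as a coordinate subspace of $\RR^d$ for $d\geq3$. Write $\langle\mu,\nu\rangle$ for the maximum of $\EE\langle X,Y\rangle$ over couplings of $\mu$ and $\nu$. Then
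\begin{equation*}
 W_2^2(\mu,\nu)=\langle\mu,\mu\rangle+\langle\nu,\nu\rangle-2\langle\mu,\nu\rangle .
\end{equation*}
For two lists of $N$ points, Birkhoff's theorem shows that some permutation is optimal.

\begin{lem}\label{lem:sum}
Let $D_1,\ldots,D_n$ be the squared distance matrices of $n$ families in $\Emp_4(r)$ with a common index set, and let $c_1,\ldots,c_n\in[0,1]$. Then $\sum_jc_jD_j$ is the squared distance matrix of a family in $\Emp_4(11n^{3/2}r)$. An index represented in $\RR^3$ in all $n$ families is again represented in $\RR^3$.
\end{lem}

\begin{proof}
Put $r'=r\sqrt n$. Dilate the $j$th family by $\sqrt{nc_j}$, translate it by $10jr'\ee_1$, and average the $n$ families. Suppose that an optimal plan between two of these averages moves mass from a cluster of index at most $j$ to one of larger index. It then also moves mass the other way, and conversely. Its support thus contains pairs $(x,y)$ and $(x',y')$ with $\langle x-x',y-y'\rangle\leq-64r'^2+4r'^2<0$, which contradicts optimality. Hence optimal plans preserve the clusters, and the costs add.
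\end{proof}

\section{A Finitely Presented Group with Lipschitz Actions}\label{sec:group}

Slobodskoi \cite{slobodskoi} proved that one cannot decide whether a word survives in a finite quotient of a finitely presented group. This section proves a quantitative statement of the same kind, in which the finite action respects a hierarchy of partitions.

\subsection{Tilings with controlled periods}

Let $\Sigma$ be a finite alphabet with a list of forbidden $2\times2$ patterns. A \emph{tiling} is a map $\mathsf t:\ZZ^2\to\Sigma$ in which no forbidden pattern occurs. Its $n$th column is $\mathsf t(n,\cdot)$. The next lemma is an elementary relative of the theorem of Gurevich and Koryakov \cite{gk} on periodic tilings.

\begin{lem}\label{lem:tiling}
From a machine $M$ one can compute $\Sigma$, the forbidden patterns, and a symbol $\star\in\Sigma$ with the following properties:
\begin{enumerate}
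\item If $M$ rejects, then no tiling contains $\star$.
\item If $M$ accepts, then there are $T\geq1$ and a tiling with horizontal period $2T+1$ whose column $0$ is constantly $\star$ and whose column $n$ has vertical period $2^{|n|}$ for $|n|\leq T$.
\end{enumerate}
\end{lem}

\begin{proof}
We require each column to be constantly $\star$, constantly an idle symbol, or made of working symbols. A working symbol consists of a tape symbol, an optional head with its state, an optional flag, and a color $0$ or $1$. A flag marks the first cell of a block, which serves as a tape. The color of a cell differs from that of the cell below exactly when the cell is flagged. The rejecting state is forbidden. Consecutive columns obey these rules:
\begin{enumerate}[label=\textup{(\alph*)}]
\item An idle column is followed by an idle column or a $\star$-column.
\item After a $\star$-column, every cell is flagged and blank and holds a head in the initial state.
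\item A working column may be followed by an idle column if all its heads are accepting. Otherwise its successor is a working column, determined up to colors by two operations. First all cells of color $1$ are made blank and lose their heads and flags. Then each remaining head performs one step of $M$. Accepting heads stay in place, and collisions of heads are forbidden.
\end{enumerate}
These rules involve two columns and three rows. They become $2\times2$ rules if each cell also records the symbol above it, which does not change the periods.

Suppose that column $0$ is a $\star$-column. By induction, until $M$ halts, column $n\geq1$ consists of blocks of length $2^{n-1}$, each holding the configuration of $M$ at time $n-1$. There is enough room because this configuration uses at most $n\leq2^{n-1}$ cells. This proves (i). Including its colors, column $n$ has period $2^n$. If $M$ accepts at time $T-1$, we follow column $T$ by $T$ idle columns and repeat, which proves (ii).
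\end{proof}

\subsection{The group and its finite action}

A \emph{$B$-hierarchy} on a finite set $\Omega$ is a sequence of successively finer equivalence relations $\sim_0,\sim_1,\ldots$ with the following properties. The relation $\sim_0$ has one class, $\sim_n$ is equality for large $n$, and every $\sim_n$-class contains at most $B$ classes of $\sim_{n+1}$.

The construction below encodes a ring in triangular matrices, in the manner of Abels \cite{abels}. Deriving infinitely many commutation relations by conjugation is an idea that goes back to Baumslag \cite{baumslag} and Kharlampovich \cite{kharlampovich}.

\begin{prop}\label{prop:group}
From a machine $M$ one can compute a finite presentation of a group $\Gamma$, one of its generators $w$, and an integer $B$ with the following properties:
\begin{enumerate}
\item If $M$ rejects, then $w=1$ in $\Gamma$.
\item If $M$ accepts, then $\Gamma$ acts on a finite set $\Omega$ with a $B$-hierarchy so that
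\begin{equation}\label{eq:hierarchy}
 \omega\sim_{n+1}\omega'\ \Longrightarrow\ g^{\pm1}\omega\sim_n g^{\pm1}\omega'
\end{equation}
for every generator $g$, and $w\omega\not\sim_1\omega$ for at least two thirds of all $\omega\in\Omega$.
\end{enumerate}
\end{prop}

\begin{proof}
\emph{The presentation.} Take the data of Lemma~\ref{lem:tiling} and put $I=\Sigma\times\{0,1\}$. Let $F$ be the free group on $s$ and $a_i,b_i$ for $i\in I$. In the group ring $\FF_3[F]$, put
\begin{equation*}
 c_i=a_ib_i,\qquad p_i=(1-a_i)/2,\qquad r^{(n)}=s^nrs^{-n}.
\end{equation*}
Let $\mathcal R\subset\FF_3[F]$ consist of the elements
\begin{equation}\label{eq:ring}
 a_ib_{i'}-b_{i'}a_i,\qquad a_ic_{i'}-c_{i'}a_i,\qquad 1-\sum_{\sigma\in\Sigma}p_{\sigma,\eps},\qquad \prod_{n,\eps\in\{0,1\}}p^{(n)}_{\sigma_{n\eps},\eps}.
\end{equation}
Here $i,i'\in I$ and $\eps\in\{0,1\}$, the array $(\sigma_{n\eps})$ runs over the forbidden patterns, and the product has any fixed order. We use three substitutions. The automorphism $\phi_1$ of $F$ fixes $s,a_i$ and sends $b_i$ to $b_i^{(1)}$. The automorphism $\phi_2$ fixes $s,a_i$ and sends $c_i$ to $c_i^{(1)}$. The isomorphism $\phi_3:\langle s,a_{\sigma,0}\rangle\to\langle s,a_{\sigma,1}\rangle$ fixes $s$ and sends $a_{\sigma,0}$ to $a_{\sigma,1}$ for every $\sigma$.

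The generators of $\Gamma$ are $e_{12},e_{23},e_{13},t_1,t_2,t_3,w$, and three copies of the generators of $F$. The copies define homomorphisms $h_1,h_2,h_3:F\to\Gamma$. For $g\in F$ put $e(g)=h_1(g)e_{13}h_1(g)^{-1}$. For $r=\sum_gr_gg\in\FF_3[F]$ put $e(r)=\prod_ge(g)^{r_g}$, in any fixed order. The relations are:
\begin{enumerate}[label=\textup{(R\arabic*)}]
\item The images of different $h_k$ commute. If $\{i,j,k\}=\{1,2,3\}$ and $i<j$, then $e_{ij}$ commutes with $h_k(g)$ and with $h_i(g)h_j(g)$.
\item $e_{13}=e_{12}e_{23}e_{12}^{-1}e_{23}^{-1}$, $e_{13}^3=1$, and $e_{13}$ commutes with $e_{12}$ and $e_{23}$.
\item $t_l$ commutes with $e_{13}$, and $t_lh_1(g)t_l^{-1}=h_1(\phi_l(g))$ on the domain of $\phi_l$.
\item $e(r)=1$ for $r\in\mathcal R$, and $w=e(p_{\star,0})$.
\end{enumerate}
It suffices to impose (R1) and (R3) for generators $g$, so the presentation is finite.

\emph{Proof of} (i). By (R1) and (R2), $e(g)$ is the commutator of
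\begin{equation*}
 h_1(g)e_{12}h_1(g)^{-1}=h_2(g)^{-1}e_{12}h_2(g)
\end{equation*}
with $e_{23}$. Both elements commute with $e_{13}$, so $e(g)$ does too. Conjugating by $h_1(F)$ shows that all $e(g)$ commute. Thus $e$ is a homomorphism from the additive group of $\FF_3[F]$ to $\Gamma$. Moreover,
\begin{equation*}
 h_1(g)e(r)h_1(g)^{-1}=e(gr),\qquad h_3(g)^{-1}e(r)h_3(g)=e(rg),\qquad t_le(r)t_l^{-1}=e(\phi_l(r)),
\end{equation*}
the last identity whenever $\phi_l(r)$ is defined. Hence $J=\ker e$ is a two-sided ideal containing $\mathcal R$, and $r\in J$ if and only if $\phi_l(r)\in J$.

We now work modulo $J$. Applying $\phi_1^n$ and $\phi_2^n$, $n\in\ZZ$, to the first two families in \eqref{eq:ring} shows that $a_i$ commutes with $b_{i'}^{(n)}$ and $c_{i'}^{(n)}$. It therefore commutes with $a_{i'}^{(n)}$, and all $p_i^{(n)}$ commute.

To a pattern $(\sigma_{n\eps})$ on a finite subset of $\ZZ\times\{0,1\}$, assign the product of the elements $p^{(n)}_{\sigma_{n\eps},\eps}$. Let $Y$ be the compact set of two-row strips all of whose finite subpatterns have nonzero product. These strips contain no forbidden pattern. Since $\sum_\sigma p^{(n)}_{\sigma,\eps}=1$, a pattern with nonzero product can be extended to any further cell with nonzero product. A finite pattern therefore occurs in $Y$ exactly when its product is nonzero. By $\phi_3$, the same one-row patterns occur in the lower and upper rows. By compactness, the set of lower rows of $Y$ equals the set of upper rows. Consequently, every strip in $Y$ extends to a tiling.

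If $w\neq1$, then $p_{\star,0}\notin J$, so some tiling contains $\star$. By Lemma~\ref{lem:tiling}, $M$ does not reject.

\emph{Proof of} (ii). Take $\mathsf t$ and $T$ from Lemma~\ref{lem:tiling}(ii). Put $P=\ZZ/(2T+1)\ZZ$ and
\begin{equation*}
 \Omega=(\ZZ/2^T\ZZ)\times\{\pm1\}^{I\times P}\times(\FF_3^P)^3,\qquad \omega=(j,\beta,v_1,v_2,v_3).
\end{equation*}
For $i=(\sigma,\eps)$, let $\alpha_{i,k}(j)$ be $-1$ if $\mathsf t(k,j+\eps)=\sigma$ and $1$ otherwise. For fixed $(j,\beta)$, the group $F$ acts linearly on $\FF_3^P$ by
\begin{equation*}
 (sv)_k=v_{k+1},\qquad(a_iv)_k=\alpha_{i,k}(j)v_k,\qquad(b_iv)_k=\beta_{i,k}v_k .
\end{equation*}
Then $p^{(n)}_{\sigma,\eps}$ multiplies $v_k$ by the indicator of $\mathsf t(k+n,j+\eps)=\sigma$. All elements of $\mathcal R$ thus act as zero.

Let $h_l(g)$ apply $g$ to $v_l$, and let $e_{ll'}$ add $v_{l'}$ to $v_l$. These block matrices satisfy (R1) and (R2), and $e(r)$ adds $rv_3$ to $v_1$. Defining $w$ as $e(p_{\star,0})$ gives (R4). Finally, let $t_1^{-1},t_2^{-1},t_3^{-1}$ perform, respectively, the replacements
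\begin{equation*}
 \beta_{i,k}\leftarrow\beta_{i,k+1},\qquad
 \beta_{i,k}\leftarrow\alpha_{i,k}(j)\alpha_{i,k+1}(j)\beta_{i,k+1},\qquad
 j\leftarrow j+1 .
\end{equation*}
After the $l$th replacement, $g$ acts on $\FF_3^P$ as $\phi_l(g)$ acted before. This is (R3).

Write $\omega\sim_n\omega'$ if $j\equiv j'$ modulo $2^{\min(n,T)}$ and all other coordinates agree at the positions $k$ with $|k|<n$. This is a $B$-hierarchy for $B=2(27\cdot2^{|I|})^2$. Under a generator or its inverse, the new entries at position $k$ depend only on the old entries and the signs $\alpha$ at positions $k-1,k,k+1$. Since $\alpha_{i,k}(j)$ depends only on $j$ modulo $2^{\min(|k|,T)}$, we obtain \eqref{eq:hierarchy}. Since column $0$ is constantly $\star$, the element $w$ changes $(v_1)_0$ whenever $(v_3)_0\neq0$.
\end{proof}

\section{Distance Constraints and Holonomy}\label{sec:holonomy}

We next attach to $(\Gamma,w)$ a linear space of matrices and two linear functionals. When $w=1$, curvature restricts the signs of these functionals.

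\subsection{The linear constraints}\label{subsec:constraints}

Let $\Delta_0$ be the barycentric subdivision of the presentation complex of $\Gamma$. Its vertices have three types: the base point (type $1$), the midpoints of the generator loops (type $2$), and the centers of the relator cells (type $3$). Each triangle has one vertex of each type, and we make it equilateral with side one.

Let $\Delta$ be the $m$th barycentric subdivision of $\Delta_0$, where $m\geq6$ will be fixed in Proposition~\ref{prop:clouds}. This is a simplicial complex with fundamental group $\Gamma$ and edges of length at most $(2/3)^m$. Let $V$ be its vertex set. The loop of the generator $w$ becomes an induced cycle
\begin{equation*}
 y_0,y_1,\ldots,y_{4k}=y_0,\qquad k=2^{m-1},
\end{equation*}
starting at the base point. The set $A=\{y_k,y_{k+1},\ldots,y_{4k}\}$ is an induced path.

Identify $V$ with the standard basis of $\RR^V$. For each oriented edge $(a,b)$ put $x_{ab}=\frac32a-\frac12b$, and let $\X\subset\RR^V$ consist of $V$ and all $x_{ab}$. The \emph{base} of $a$ and of $x_{ab}$ is $a$. Two points of $\X$ are \emph{near} if their bases are equal or adjacent, and \emph{far} otherwise. Adding new symbols, we put
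\begin{equation*}
 \X^+=\X\cup\{o\}\cup\{z_a:a\in A\}.
\end{equation*}

\begin{dfn}\label{dfn:admissible}
Let $G$ and $H$ be symmetric matrices indexed by $\X$ and $A$, and let $r\in\RR$. The triple $(G,H,r)$ is \emph{admissible} if $G$ agrees on near pairs with some symmetric bilinear form on $\RR^V$, and $H$ agrees with $G$ on near pairs in $A$. We extend $G$ symmetrically to $\X^+$ by
\begin{equation}\label{eq:extension}
\begin{gathered}
 G(o,x)=0,\qquad G(o,o)=r,\qquad G(o,z_a)=r/2,\\
 G(z_a,x)=G(a,x)/2,\qquad G(z_a,z_b)=(H(a,b)+r)/4
\end{gathered}
\end{equation}
for $x\in\X$ and $a,b\in A$. Let $\LL$ be the space of matrices $D(u,v)=G(u,u)+G(v,v)-2G(u,v)$ on $\X^+$ that come from admissible triples.
\end{dfn}

The linear space $\LL$ is rational and computable from the presentation and $m$. Suppose that $D\in\LL$ and that $d=\sqrt D$ is a metric. Expanding the bilinear form gives three properties:
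\begin{enumerate}[label=\textup{(F\arabic*)}]
\item For each edge $(a,b)$, the points $x_{ab},a,b,x_{ba}$ have the distances of the real numbers $-\frac12,0,1,\frac32$, multiplied by $d(a,b)$.
\item If $z=o$, or if $z$ is a vertex and $abz$ is a triangle, then $S(z;x_{ab},a,b)=S(z;x_{ab},a,x_{ba})=0$.
\item Each $z_a$ is a midpoint of $o$ and $a$. For adjacent $a,b\in A$, one has $d(z_a,z_b)=d(a,b)/2$.
\end{enumerate}
Define linear functionals on $\LL$ by
\begin{align*}
 \ell_1(D)&=4D(z_{y_k},z_{y_{4k}})-k\sum_{i=1}^{k}D(y_{i-1},y_i),\\
 \ell_2(D)&=D(y_0,y_{2k})+D(y_k,y_{3k})-k\sum_{i=1}^{4k}D(y_{i-1},y_i).
\end{align*}

\subsection{Horizontal lifts}

Let $\pi$ be a $1$-Lipschitz map. Two points $p,p'$ of its domain are \emph{partners} if $d(p,p')=d(\pi p,\pi p')$. A \emph{horizontal lift} of a sequence in the target is a sequence of preimages in which consecutive points are partners.

\begin{lem}\label{lem:holonomy}
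Let $\Y$ be a metric space containing $V$, and let $\pi$ be a $1$-Lipschitz map from a subset of a nonnegatively curved space to $\Y$. Suppose that for every oriented edge $(a,b)$ there is $x\in\Y$ such that:
\begin{enumerate}
\item $a$ lies between $x$ and $b$, and $S(c;x,a,b)=0$ for every triangle $abc$;
\item every point over $a$ has a partner over $x$ and a partner over $b$.
\end{enumerate}
Then every edge path in $\Delta$ has a unique horizontal lift from each point over its first vertex. The lifts of null-homotopic loops are closed.
\end{lem}

\begin{proof}
Fix an edge $(a,b)$, and let either $c=b$ or $abc$ be a triangle. Let $p$ lie over $a$, and let $p_x,p_b,p_c$ be any partners of $p$ over $x,b,c$. Since
\begin{equation*}
 d(p_x,p_b)\geq d(x,b)=d(p_x,p)+d(p,p_b),
\end{equation*}
equality holds, and $p$ lies between $p_x$ and $p_b$ with the same parameter $t$ as in $\Y$. Using $S(c;x,a,b)=0$, we obtain
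\begin{equation*}
 0\leq S(p_c;p_x,p,p_b)=(1-t)\bigl(d(c,x)^2-d(p_c,p_x)^2\bigr)+t\bigl(d(c,b)^2-d(p_c,p_b)^2\bigr).
\end{equation*}
Both terms on the right are nonpositive, so $d(p_c,p_b)=d(c,b)$.

For $c=b$, this says that the partner over $b$ is unique. In particular, the path $a,b,a$ has closed lifts. For a triangle, it says that the path $a,b,c,a$ has closed lifts. Homotopy of edge paths is generated by inserting and deleting these two kinds of loops.
\end{proof}

An arbitrary nonnegatively curved space does not come with a map $\pi$, and we obtain one from the geodesics issuing from $o$. The required lifting property is a form of the equality case of Toponogov's theorem; compare \cite{gm}. We give a direct proof, which needs neither compactness nor finite dimension.

\begin{lem}\label{lem:midpoint}
Let $\eta$ be a nonconstant geodesic in a nonnegatively curved space, and suppose that the function in \eqref{eq:concavity} is affine for $z=o$. Let $a,b$ be distinct interior points of $\eta$. Then, for every midpoint $p$ of $o$ and $a$, there is a midpoint $p'$ of $o$ and $b$ with $d(p,p')=d(a,b)/2$.
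\end{lem}

\begin{proof}
Choose a segment $\bar\eta$ in the plane, of the same length as $\eta$, with $|\bar\eta_t|=d(o,\eta_t)$ for $t=0,1$. By assumption, this equality holds for all $t$. Let $\gamma$ be a geodesic from $o$ to $a$ through $p$, and assign to it the segment $\bar\gamma_s=s\bar a$. For points $u,v$ on geodesics with assigned segments of equal length, put
\begin{equation*}
 E(u,v)=d(u,v)^2-|\bar u-\bar v|^2 .
\end{equation*}
By \eqref{eq:concavity}, $E$ is concave in each variable along these geodesics. Recall that a nonnegative concave function with an interior zero vanishes identically.

The function $E(\gamma_s,\eta_t)$ vanishes for $s=0$ and $s=1$, so it is nonnegative. It also vanishes when $\eta_t=a$. Hence it vanishes for all $s,t$.

Choose $\eps>0$ and an interior point $v$ of $\eta$ with $\bar v=\bar b+\eps(\bar b-\bar a)$, and put $s=\eps/(1+2\eps)$. Let $\chi$ be a geodesic from $\gamma_s$ to $v$. We assign to it the segment from $s\bar a$ to $\bar v$, which has the same length. The point $p'=\chi_{1/(2+2\eps)}$ then corresponds to $\bar b/2$.

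For $u$ on $\gamma$ or $\eta$, the function $E(u,\cdot)$ vanishes at both ends of $\chi$, so $E(u,p')\geq0$. Equality holds at the interior point $\gamma_s$ of $\gamma$ and at the interior point $v$ of $\eta$. Thus $E(u,p')=0$ on both geodesics. Taking $u=o,b,p$ proves the lemma.
\end{proof}

\begin{prop}\label{prop:obstruction}
Suppose that $w=1$ in $\Gamma$. Let $D\in\LL$ be such that $d=\sqrt D$ is a metric.
\begin{enumerate}
\item If $(\X^+,d)$ embeds isometrically into a nonnegatively curved space, then $\ell_1(D)\leq0$.
\item If $(\X,d)$ satisfies all tree comparisons, then $\ell_2(D)\leq0$.
\end{enumerate}
\end{prop}

\begin{proof}
(i) Regard $\X^+$ as a subset of a nonnegatively curved space $\Y$. For geodesics $\gamma,\gamma'$ starting at $o$, the function
\begin{equation*}
 \psi(s,t)=d(\gamma_s,\gamma'_t)^2-s^2d(o,\gamma_1)^2-t^2d(o,\gamma'_1)^2
\end{equation*}
is separately concave and vanishes when $st=0$. Hence $\psi(\frac12,\frac12)\geq\frac14\psi(1,1)$, that is,
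\begin{equation*}
 2d(\gamma_{1/2},\gamma'_{1/2})\geq d(\gamma_1,\gamma'_1).
\end{equation*}
Thus $\pi(\gamma_{1/2})=\gamma_1$ is a well-defined $1$-Lipschitz map from a subset of $(\Y,2d)$ to $(\Y,d)$.

Fix an oriented edge $(a,b)$. By (F1), there is a geodesic $\eta$ from $x_{ab}$ to $x_{ba}$ through $a$ and $b$. By (F2), the function in \eqref{eq:concavity} is affine along $\eta$ for $z=o$ and for every third vertex $z$ of a triangle on $(a,b)$. Choose $x$ on $\eta$ strictly between $x_{ab}$ and $a$. Then condition (i) of Lemma~\ref{lem:holonomy} holds, and Lemma~\ref{lem:midpoint} gives condition (ii).

By (F3), the points $z_{y_k},\ldots,z_{y_{4k}}$ form a horizontal lift of $A$. Since $w=1$, its continuation over $y_0,\ldots,y_k$ ends at $z_{y_k}$. Therefore
\begin{equation*}
 2d(z_{y_{4k}},z_{y_k})\leq\sum_{i=1}^kd(y_{i-1},y_i),
\end{equation*}
and the Cauchy--Schwarz inequality gives $\ell_1(D)\leq0$.

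(ii) As in \cite{lpz}, consider the tree of all finite sequences in $\X$ starting at $y_0$, each labeled by its last entry. Apply tree comparison to its finite truncations, with the root at the origin. Each entry of the Gram matrices stays bounded, so a diagonal subsequence gives a Hilbert space configuration for the whole tree. The map $\pi$ sending a point of this configuration to its label is well defined and $1$-Lipschitz, and every point has a partner over every point of $\X$.

By (F1) and (F2), Lemma~\ref{lem:holonomy} applies with $x=x_{ab}$. The loop of $w$ thus has a closed horizontal lift $p_0,\ldots,p_{4k}=p_0$. The quadrilateral inequality in Hilbert space gives
\begin{equation*}
 \|p_0-p_{2k}\|^2+\|p_k-p_{3k}\|^2\leq\sum_{j=1}^4\|p_{jk}-p_{(j-1)k}\|^2\leq k\sum_{i=1}^{4k}D(y_{i-1},y_i).
\end{equation*}
Since $\pi$ is $1$-Lipschitz, $\ell_2(D)\leq0$.
\end{proof}

\section{Realization by Empirical Measures}\label{sec:realization}

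We now show that point clouds violate both inequalities of Proposition~\ref{prop:obstruction} when $M$ accepts. A constant is called \emph{computable} if it can be computed from $M$, whether or not $M$ halts. In particular, it does not depend on the size of $\Omega$.

A matrix on $\X^+$ is \emph{realizable} if it is the squared $W_2$ matrix of empirical measures on $\RR^4$, those indexed by $\X$ being supported in $\RR^3$. Our basic realizations have the following form. On a finite set with the uniform probability, take $\RR^3$-valued maps $X_x$ for $x\in\X$ and a real function $\zeta$. Put
\begin{equation}\label{eq:measures}
 \mu_x=\mathrm{Law}(X_x,0),\qquad\mu_o=\mathrm{Law}(0,\zeta),\qquad\mu_{z_a}=\mathrm{Law}\bigl(\tfrac12(X_a,\zeta)\bigr).
\end{equation}
Then $G(u,v)=\langle\mu_u,\mu_v\rangle$ satisfies \eqref{eq:extension} with $r=\EE\zeta^2$ and $H(a,b)=4\langle\mu_{z_a},\mu_{z_b}\rangle-r$. If the given coupling of $(X_a,\zeta)$ and $(X_b,\zeta)$ is optimal, then $H(a,b)=\EE\langle X_a,X_b\rangle$.

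\subsection{Optimal matchings on a hierarchy}

Let $\Omega$ carry a $B$-hierarchy and put $\theta=1/(4B)$. For $\omega\neq\omega'$, let $\rho(\omega,\omega')=\theta^n$, where $n$ is maximal with $\omega\sim_n\omega'$. Lipschitz constants of maps on $\Omega$ refer to this ultrametric.

\begin{lem}\label{lem:optimal}
Let $X,Y:\Omega\to\RR^d$ and $c>0$. Suppose that $|X(\omega)-X(\omega')|\geq c\rho(\omega,\omega')$ for all $\omega,\omega'$, and that
\begin{equation*}
 8\Lip(X)\Lip(Y-X)\leq c^2 .
\end{equation*}
Then $(X,Y)$ is an optimal coupling of its marginals.
\end{lem}

\begin{proof}
Put $U=Y-X$. For a permutation $\tau$ of $\Omega$, put $Q=\sum_\omega\rho(\omega,\tau\omega)^2$ and
\begin{equation*}
 [U,X]=\sum_\omega\langle U(\omega),X(\omega)-X(\tau\omega)\rangle=\sum_\omega\langle U(\tau\omega)-U(\omega),X(\tau\omega)\rangle .
\end{equation*}
We have to prove $[Y,X]=[X,X]+[U,X]\geq0$. The first term satisfies
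\begin{equation*}
 [X,X]=\tfrac12\sum_\omega|X(\omega)-X(\tau\omega)|^2\geq\tfrac12c^2Q .
\end{equation*}

Let $r_n$ send each point to a fixed representative of its $\sim_n$-class, and put $U_n=U\circ r_{n+1}-U\circ r_n$. Then $U-\sum_{n\geq0}U_n$ is constant, $U_n$ is constant on $\sim_{n+1}$-classes, and $|U_n|\leq\Lip(U)\theta^n$. Define $X_n$ in the same way. Let $N_n$ be the number of $\omega$ with $\omega\not\sim_{n+1}\tau\omega$. The two expressions for the bracket give
\begin{equation*}
 |[U_n,X_{n'}]|\leq2\Lip(U)\Lip(X)\,\theta^{n+n'}N_{\min(n,n')}.
\end{equation*}
Moreover,
\begin{equation*}
 \sum_{n,n'\geq0}\theta^{n+n'}N_{\min(n,n')}=\frac{1+\theta}{1-\theta}\sum_{n\geq0}\theta^{2n}N_n=\frac{Q}{(1-\theta)^2}\leq2Q .
\end{equation*}
Constants do not contribute to the bracket. Hence $|[U,X]|\leq4\Lip(U)\Lip(X)Q\leq\frac12c^2Q$.
\end{proof}

\subsection{Point clouds with prescribed holonomy}

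\begin{prop}\label{prop:clouds}
There are computable integers $m$ and $R_0$ with the following property. If $M$ accepts, then some $D\in\LL$ is realizable by measures in $\Emp_4(R_0)$ and satisfies $\ell_1(D)\geq1/12$ and $\ell_2(D)\geq1/48$.
\end{prop}

\begin{proof}
Take the action from Proposition~\ref{prop:group}(ii). By \eqref{eq:hierarchy}, the generators and their inverses are $\theta^{-1}$-Lipschitz. Inside each $\sim_n$-class, label the $\sim_{n+1}$-classes by distinct integers $\kappa_n\in\{0,\ldots,B-1\}$. The function $Z=\sum_{n\geq0}\theta^n\kappa_n$ satisfies
\begin{equation}\label{eq:Z}
 0\leq Z\leq2B,\qquad\tfrac12\rho(\omega,\omega')\leq|Z(\omega)-Z(\omega')|\leq2B\rho(\omega,\omega').
\end{equation}

The group $\Gamma$ acts on the universal cover $\widetilde\Delta_0$. For each vertex $v$ of $\Delta_0$, take the lift $\tilde v$ in the cell of the Cayley complex based at the identity. Define
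\begin{equation*}
 \Phi(g\tilde v)=(Z\circ g^{-1})\,\ee_{\mathrm{type}(v)}:\Omega\to\RR^3,
\end{equation*}
and extend $\Phi$ affinely over each simplex. Then $\Phi(gy)=\Phi(y)\circ g^{-1}$ for all $y\in\widetilde\Delta_0$. Choosing a lift of each vertex and each oriented edge of $\Delta$, put
\begin{equation}\label{eq:X}
 X_a=\Phi(\tilde a),\qquad X_{x_{ab}}=\tfrac32\Phi(\tilde a)-\tfrac12\Phi(\tilde b).
\end{equation}
The laws of these maps do not depend on the chosen lifts. For the vertices in $A$, we use the lift $\tilde y_0,\ldots,\tilde y_{4k}$ of the loop of $w$ that starts at the identity. We take the measures \eqref{eq:measures} with $\zeta=RZ$, where $R$ is chosen below.

\emph{Admissibility of $G$.} Every point of $\Delta_0$ has barycentric coordinate at least $1/3$ at some vertex $v$. This coordinate is $(2/\sqrt3)$-Lipschitz along paths. Since $m\geq6$, all edge paths of $\Delta$ with at most three edges from that point stay in the open star of $v$, which is contractible. Hence loops with at most six edges are null-homotopic.

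For vertices $a,b$ at graph distance at most three, we may therefore define
\begin{equation*}
 \beta(a,b)=\EE\langle\Phi(\tilde a),\Phi(\tilde b)\rangle,
\end{equation*}
where $\tilde a,\tilde b$ are the ends of a lift of any connecting path with at most three edges. Put $\beta(a,b)=0$ for all other pairs and extend $\beta$ bilinearly to $\RR^V$.

Let $x,x'$ be near, and let $a$ be the base of $x$. The vertices occurring in $x$ and $x'$ lie on a path with at most three edges. Use one lift of this path in \eqref{eq:X}. This gives maps $X,X'$ with laws $\mu_x,\mu_{x'}$ and $\EE\langle X,X'\rangle=\beta(x,x')$. After a deck transformation, the lifted path lies in the star of one of the lifts $\tilde v$, at which $\tilde a$ has barycentric coordinate $t\geq1/3$. One coordinate of $\Phi(\tilde a)$ is then $tZ$, so
\begin{equation*}
 |\Phi(\tilde a)(\omega)-\Phi(\tilde a)(\omega')|\geq\tfrac16\rho(\omega,\omega').
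\end{equation*}
The vertices of this star involve only elements of $\Gamma$ of computably bounded word length. Thus there is a computable $C$, independent of $m$, with
\begin{equation*}
 \Lip(\Phi(\tilde a))\leq C,\qquad\Lip(X-\Phi(\tilde a))\leq C(2/3)^m,\qquad\Lip(X'-\Phi(\tilde a))\leq C(2/3)^m .
\end{equation*}
For a computable $m$, Lemma~\ref{lem:optimal} applies with $c=1/7$. Hence $G(x,x')=\beta(x,x')$ on all near pairs.

\emph{Admissibility of $H$.} Put $Z'=Z\circ w^{-1}$. The points $\Phi(\tilde y_i)$ run in $2k$ equal steps from $Z\ee_1$ to $Z\ee_2$, and then in $2k$ equal steps to $Z'\ee_1$. Their Lipschitz constants are at most $2B/\theta$. For a computable $R$, Lemma~\ref{lem:optimal} with $c=1/2$ applies to $(X_a/R,Z)$ and $(X_b/R,Z)$ for all $a,b\in A$. Hence $H(a,b)=\EE\langle X_a,X_b\rangle$. Since $A$ is an induced path, this equals $\beta(a,b)$ on near pairs. Thus the squared distance matrix $D$ belongs to $\LL$. By \eqref{eq:Z}, the supports lie in a ball of computable radius $R_0$.

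\emph{The two inequalities.} Put $\nu=\EE Z^2$ and $\delta=\EE(Z-Z')^2$. By Proposition~\ref{prop:group}(ii) and \eqref{eq:Z}, we have $\delta\geq\frac23\cdot\frac14=\frac16$. Each step of the loop satisfies $D(y_{i-1},y_i)\leq\nu/(2k^2)$. Moreover,
\begin{equation*}
 4D(z_{y_k},z_{y_{4k}})=\EE\bigl|\tfrac12Z(\ee_1+\ee_2)-Z'\ee_1\bigr|^2=\frac{\nu+\delta}{2}.
\end{equation*}
Hence $\ell_1(D)\geq\delta/2\geq1/12$.

The measures $\mu_{y_0}$ and $\mu_{y_{2k}}$ lie on orthogonal axes, so $D(y_0,y_{2k})=2\nu$. The measure $\mu_{y_k}$ lies on the line $\RR(\ee_1+\ee_2)$. The point $\frac12(Z'\ee_1+Z\ee_2)$ has squared distance $(Z-Z')^2/8$ from this line, so $D(y_k,y_{3k})\geq\delta/8$. Hence $\ell_2(D)\geq\delta/8\geq1/48$.
\end{proof}

\subsection{Adjusting the unknown distances}

The entries of $D$ depend on the accepting computation, and we have no formula for them on far pairs. The next lemma will let us round all entries while keeping both realizability and the linear constraints.

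\begin{lem}\label{lem:basis}
One can compute a basis of $\LL$ consisting of realizable integer matrices, together with a radius for their realizations.
\end{lem}

\begin{proof}
We use \eqref{eq:measures} on sets with one or two elements. Let $f$ be a rational linear form on $\RR^V$, and write $(f\otimes f)(x,y)=f(x)f(y)$. The constant maps $X_x=f(x)\ee_1$ and $\zeta=0$ give the triple $(f\otimes f,f\otimes f,0)$. The maps $X_x=0$ and $\zeta=1$ give $(0,0,1)$. Finitely many of these triples span all triples $(\beta,\beta,r)$ with $\beta$ a symmetric bilinear form. Constant matrices come from bilinear forms, because the coordinates of every point of $\X$ sum to one.

For rational $c>0$, take $X_x=\pm(f(x),\sqrt c,0)$ with one common uniform sign. Then
\begin{equation*}
 G=|f\otimes f+c|=f\otimes f+c+K_c,\qquad K_c=2\max(-f\otimes f-c,\,0),
\end{equation*}
where the operations are entrywise. The choice $\zeta=0$ gives $H=G|_A$. The choice $\zeta=\pm\sqrt r$, with the same sign and rational $r\geq\max_\X f^2$, gives $H=f\otimes f+c$. If $K_c$ vanishes on near pairs, both triples are admissible. In that case $(K_c,K_c|_A,0)$ and $(K_c,0,0)$ lie in the span of the realized admissible triples.

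Fix a far pair $x,y$, with bases $a,a'$. Let $f(a)=1$, $f(a')=-1$, and $f=0$ on the other vertices. Then $f\in\{1,\frac32\}$ on points with base $a$, $f\in\{-1,-\frac32\}$ on points with base $a'$, and $|f|\leq\frac12$ elsewhere. Consequently, $-f(x)f(y)\geq1$, whereas $-f\otimes f\leq\frac34$ on near pairs.

Distinct points of $\X$ are not proportional, so the products $f(u)f(v)$ for distinct unordered pairs are distinct polynomials in $f$. After a small rational perturbation of $f$, which can be found by search, they take distinct values, and $c_0=-f(x)f(y)$ is still positive and larger than $-f\otimes f$ on all near pairs. For small rational $h>0$, the matrices $K_{c_0-h},K_{c_0},K_{c_0+h}$ vanish on near pairs, and
\begin{equation*}
 K_{c_0-h}-2K_{c_0}+K_{c_0+h}=2hE_{xy},
\end{equation*}
where $E_{xy}$ is the symmetric indicator matrix of $\{x,y\}$. Thus the span contains $(E_{xy},E_{xy}|_A,0)$ and $(E_{xy},0,0)$ for every far pair. Together with the triples $(\beta,\beta,r)$, these span all admissible triples.

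We have obtained finitely many explicit realizable rational matrices spanning $\LL$. Select a basis and clear denominators by dilation.
\end{proof}

\section{Undecidability of Isometric Embedding}\label{sec:undecidability}

The obstruction and the realization now combine into a reduction.

\begin{prop}\label{prop:reduction}
From a machine $M$ one can compute finite sets $\X\subset\X^+$ and a finite list of metrics on $\X^+$ with rational squared distances such that:
\begin{enumerate}
\item If $M$ accepts, then for some metric in the list, $\X^+$ embeds isometrically into $\Emp_4(1)$ and $\X$ embeds isometrically into $\Emp_3(1)$.
\item If $M$ rejects, then for every metric in the list, $\X^+$ embeds isometrically into no nonnegatively curved space, and $\X$ violates a tree comparison.
\end{enumerate}
\end{prop}

\begin{proof}
Fix $m$ as in Proposition~\ref{prop:clouds}, and let $D_1,\ldots,D_n$ be the basis from Lemma~\ref{lem:basis}. Choose a positive integer $Q$ with
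\begin{equation*}
 Q>48\sum_{j=1}^n\bigl(|\ell_1(D_j)|+|\ell_2(D_j)|\bigr).
\end{equation*}
Suppose that $M$ accepts, and write the matrix from Proposition~\ref{prop:clouds} as $D=\sum_j\alpha_jD_j$. Choose $c_j\in(0,1/Q]$ with $\alpha_j+c_j\in Q^{-1}\ZZ$, and put
\begin{equation*}
 D'=D+\sum_jc_jD_j\in\LL .
\end{equation*}
The entries of $D'$ lie in $Q^{-1}\ZZ$, and $\ell_1(D'),\ell_2(D')>0$. By Lemma~\ref{lem:sum}, $D'$ is realizable in $\Emp_4(R_1)$ for a computable integer $R_1$.

The off-diagonal entries of $D'$ are positive. Indeed, the constant maps $X_x=f(x)\ee_1$ and $\zeta=1$, with $f$ injective on $\X$, give a matrix in $\LL$ without off-diagonal zeros. The nonnegative matrices $D_j$ therefore have no common off-diagonal zero.

For an arbitrary $M$, list the metrics $\sqrt{D''}/R_1$ for which $D''\in\LL$ has entries in $Q^{-1}\ZZ\cap[0,4R_1^2]$ and $\ell_1(D''),\ell_2(D'')>0$. This list is finite and computable. If $M$ accepts, it contains $\sqrt{D'}/R_1$, which proves (i). If $M$ rejects, then $w=1$ by Proposition~\ref{prop:group}, and (ii) follows from Proposition~\ref{prop:obstruction}.
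\end{proof}

\begin{thm}\label{thm:main}
Let $\mathcal C$ be an isometry-invariant class of finite metric spaces. Assume one of the following:
\begin{enumerate}
\item $\mathcal C$ contains all finite subsets of $\Emp_4(r)$ for some $r>0$, and every member of $\mathcal C$ embeds isometrically into a nonnegatively curved space.
\item $\mathcal C$ contains all finite subsets of $\Emp_3(r)$ for some $r>0$, and every member of $\mathcal C$ satisfies all tree comparisons.
\end{enumerate}
Then no algorithm decides whether a finite metric space with rational squared distances belongs to $\mathcal C$.
\end{thm}

\begin{proof}
We may take $r$ rational. Suppose that such an algorithm exists. Given $M$, multiply the metrics from Proposition~\ref{prop:reduction} by $r$ and test each of them, on $\X^+$ in case (i) and on $\X$ in case (ii). Some test succeeds if $M$ accepts, and none succeeds if $M$ rejects. This contradicts recursive inseparability.
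\end{proof}

\begin{cor}\label{cor:gromov}
It is undecidable whether a finite metric space embeds isometrically into an Alexandrov space of nonnegative curvature, and whether it satisfies all tree comparisons. In particular, for neither class is there an algorithm that, given $K$, describes its $K$-point members by a finite Boolean combination of rational polynomial inequalities.
\end{cor}

\begin{proof}
The space $\mathcal P_2(\RR^d)$ is nonnegatively curved \cite[Section~7.3]{ags}. It satisfies all tree comparisons, since gluing optimal couplings along a tree gives the required points in $L^2$. Thus Theorem~\ref{thm:main} applies to both classes. A computable description by inequalities would decide membership.
\end{proof}

\begin{cor}\label{cor:atoms}
There is no computable function $N(D)$ such that every rational matrix $D$ of squared $W_2$ distances between empirical measures on $\RR^3$ is realized by lists of at most $N(D)$ points.
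\end{cor}

\begin{proof}
For a fixed bound on the number of points, realizability is a first-order statement over the reals, and is decidable by Tarski's theorem \cite{tarski}. Such a function would therefore contradict Theorem~\ref{thm:main}(ii).
\end{proof}

\section{Partial Transport and Gaussian Mixture Distances}\label{sec:mixtures}

We finally treat the unregularized distances considered in \cite{yz}. Fix $\lambda>0$ and $q\geq1$. Let $\Pi_\leq(\mu,\nu)$ be the set of nonnegative measures with marginals dominated by $\mu$ and $\nu$, and let $|\gamma|$ denote total mass. For $\mu,\nu\in\mathcal P_2(\RR^d)$, put
\begin{equation*}
 \POT^\lambda(\mu,\nu)=\min_{\gamma\in\Pi_\leq(\mu,\nu)}\Bigl\{\int|x-y|^2\,\mathrm d\gamma+2\lambda(1-|\gamma|)\Bigr\}.
\end{equation*}
For finite Gaussian mixtures $\mu=\sum_ia_i\mu_i$ and $\nu=\sum_jb_j\nu_j$, put
\begin{align}
 \MW_2^\lambda(\mu,\nu)^2&=\min_{\omega}\Bigl\{\sum_{i,j}W_2^2(\mu_i,\nu_j)\omega_{ij}+2\lambda(1-|\omega|)\Bigr\},\notag\\
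 \MGW_{2,q}^\lambda(\mu,\nu)^2&=\min_{\omega}\Bigl\{\sum_{i,j,i',j'}\bigl|W_2(\mu_i,\mu_{i'})^q-W_2(\nu_j,\nu_{j'})^q\bigr|^2\omega_{ij}\omega_{i'j'}+2\lambda(1-|\omega|^2)\Bigr\},\label{eq:mgw}
\end{align}
where $\omega\in\Pi_\leq(a,b)$. Restricting to $|\omega|=1$ gives the balanced distances $\MW_2$ and $\MGW_{2,q}$. We verify the two hypotheses of Theorem~\ref{thm:main}(ii) for these distances.

\begin{prop}\label{prop:tree}
The distances $W_2$, $\sqrt{\POT^\lambda}$, $\MW_2$, $\MW_2^\lambda$, $\MGW_{2,q}$, and $\MGW^\lambda_{2,q}$ satisfy all tree comparisons.
\end{prop}

\begin{proof}
Fix a finite labeled tree with edge set $E$, and orient it away from a root. On each edge choose an optimal partial coupling. Complete it to a full coupling by adding the normalized product of the residual marginals, as in \cite[Lemma~2.3]{yz}, and mark the added part as \emph{cut}. In the balanced cases nothing is cut. Gluing along the tree gives random elements $\xi_v$ at the vertices and random marks on the edges.

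For partial transport, the $\xi_v$ are points of $\RR^d$. Define random vectors $p_v\in\RR^d\oplus\RR^E$, equal to zero at the root, by their increments along the edges $e=(u,v)$:
\begin{equation*}
 p_v-p_u=\begin{cases}(\xi_v-\xi_u,\,0),&\text{if $e$ is not cut},\\(0,\,\sqrt{2\lambda}\,\ee_e),&\text{if $e$ is cut}.\end{cases}
\end{equation*}
On each edge, $\EE|p_v-p_u|^2$ is the optimal value. For arbitrary $u,v$, consider the event that no edge between them is cut. The law of $(\xi_u,\xi_v)$ restricted to this event is a partial coupling. We have $|p_v-p_u|=|\xi_v-\xi_u|$ on the event and $|p_v-p_u|^2\geq2\lambda$ outside it. Thus $\EE|p_v-p_u|^2$ is at least the optimal value, and the points $p_v\in L^2$ are as required.

For the mixture Wasserstein distances, the $\xi_v$ are Gaussian components. Conditionally on them and on the marks, glue optimal Gaussian couplings along the tree to obtain points $U_v$ with laws $\xi_v$. The same argument applies with the increments $U_v-U_u$, since the conditional expectation of $|U_v-U_u|^2$ is at least $W_2^2(\xi_u,\xi_v)$, with equality on edges.

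For the Gromov--Wasserstein distances, take an independent copy $(\xi'_v)$ with its own marks, and call an edge cut if it is cut in either copy. Use the real variables $W_2(\xi_v,\xi'_v)^q$ in place of $\xi_v$. If $\omega$ is the partial coupling of $(\xi_u,\xi_v)$ obtained above from one copy, then the path is uncut in both copies with probability $|\omega|^2$. Hence $\EE|p_v-p_u|^2$ is at least the objective in \eqref{eq:mgw} at $\omega$, with equality on edges.
\end{proof}

\begin{prop}\label{prop:embedding}
There is $r>0$, depending only on $\lambda$, such that every finite subset of $\Emp_3(r)$ is realized isometrically in each of the following ways:
\begin{enumerate}
\item by empirical measures on $\RR^d$, for any $d\geq3$, with $W_2$ or $\sqrt{\POT^\lambda}$;
\item by mixtures of nondegenerate isotropic Gaussians on $\RR^d$, for any $d\geq2$, with $\MW_2$ or $\MW_2^\lambda$;
\item by mixtures of Gaussians with identity covariance, in some dimension, with $\MGW_{2,q}$ or $\MGW^\lambda_{2,q}$.
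\end{enumerate}
\end{prop}

\begin{proof}
Let $r<1$ and $r^2\leq\lambda/4$. If all costs are smaller than $2\lambda$, completing a partial coupling lowers its objective, so the partial and balanced transport values agree \cite[Theorem~2.4]{yz}. This proves (i). It also proves (ii), because
\begin{equation*}
 (u_1,u_2,u_3)\longmapsto\mathcal N\Bigl((u_1,u_2,0,\ldots,0),\ \tfrac{(1+u_3)^2}{d}I_d\Bigr)
\end{equation*}
maps the open unit ball isometrically into the Gaussian measures with $W_2$.

For (iii), represent the given measures by maps $X:\{1,\ldots,N\}\to\RR^3$ with a common $N\geq2$. Give each index $i$ the weight $1/(2N)$, and add three anchors $A_1,A_2,A_3$ of weight $1/6$. There are seven types of pairs of distinct points: $\{i,i'\}$, three types $\{i,A_j\}$, and three pairs of anchors. Let $\kappa$ be a symmetric matrix with zero diagonal that takes seven distinct values on these types. Choose the values so close to $1$ that $\kappa^{1/q}$ is the distance matrix of a nondegenerate Euclidean simplex. Put
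\begin{equation*}
 \kappa_X=R\kappa+\varphi_X,\qquad\varphi_X(i,A_j)=\varphi_X(A_j,i)=X_j(i),
\end{equation*}
with $\varphi_X=0$ elsewhere. For large $R$, the matrix $\kappa_X^{1/q}$ is again the distance matrix of a simplex. Place Gaussians with identity covariance and the above weights at its vertices.

Let $J_R$ be the objective in \eqref{eq:mgw} for two such maps $X,Y$. A permutation $\tau$ of the indices, extended by the identity on the anchors, defines a full coupling $\omega^\tau$ with
\begin{equation}\label{eq:permutation}
 J_R(\omega^\tau)=\frac1{6N}\sum_{i=1}^N|X(i)-Y(\tau i)|^2\leq r^2 .
\end{equation}
On partial couplings supported in the graph of $\tau$, the function $J_R$ does not depend on $R$. All squared differences that occur there are at most $4r^2<2\lambda$, so $\omega^\tau$ is the unique minimizer among these couplings.

We claim that, for large $R$, every minimizer of $J_R$ is some $\omega^\tau$. Otherwise, take minimizers $\omega_R$ not of this form that converge to some $\omega$ along a sequence $R\to\infty$. By \eqref{eq:permutation}, $1-|\omega|^2\leq1/8$, and $\kappa(u,u')=\kappa(v,v')$ whenever $\omega_{uv}\omega_{u'v'}>0$. The support of $\omega$ is thus the graph of a partial injection that preserves $\kappa$. It is defined on all anchors, since the missing mass is less than $1/6$. It therefore fixes them and extends to a permutation $\tau$.

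Discarding the squared differences that involve pairs outside the graph of $\tau$ and passing to the limit gives $J_R(\omega)\leq J_R(\omega^\tau)$. Hence $\omega=\omega^\tau$. For $v\neq\tau u$ and large $R$ in the sequence,
\begin{equation*}
 \frac{\partial J_R}{\partial\omega_{uv}}(\omega_R)\geq2\kappa_Y(v,\tau u)^2(\omega_R)_{u,\tau u}-4\lambda>0 .
\end{equation*}
Entries of a partial coupling can always be decreased, so $\omega_R$ is supported in the graph of $\tau$. It then equals $\omega^\tau$, a contradiction.

For large $R$, the partial and balanced distances both equal $W_2/\sqrt6$ on the whole finite family. Replacing $r$ by $r/\sqrt6$ and dilating the measures by $\sqrt6$ proves (iii).
\end{proof}

\begin{thm}\label{thm:transport}
Fix $\lambda>0$ and $q\geq1$. The realization problem \eqref{eq:realization}, with $K$ part of the input, is undecidable for each of the following spaces:
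\begin{enumerate}
\item $\mathcal P_2(\RR^d)$, or its subset of empirical measures, with $W_2$ or $\sqrt{\POT^\lambda}$, for each fixed $d\geq3$;
\item finite Gaussian mixtures on $\RR^d$ with $\MW_2$ or $\MW_2^\lambda$, for each fixed $d\geq2$;
\item finite Gaussian mixtures of unrestricted dimension with $\MGW_{2,q}$ or $\MGW_{2,q}^\lambda$.
\end{enumerate}
In \textup{(ii)} and \textup{(iii)}, the number of components is unrestricted, and the covariances may be required to be positive definite.
\end{thm}

\begin{proof}
By Propositions~\ref{prop:tree} and~\ref{prop:embedding}, the class of finite metric spaces realized in each case satisfies the hypotheses of Theorem~\ref{thm:main}(ii).
\end{proof}

\section{Conclusions}\label{sec:conclusions}

Finitely many linear equations between squared distances force a finitely presented group to act on geodesics in any nonnegatively curved space. Point clouds realize such actions through their optimal matchings, and the remaining distances can be rounded without disturbing the equations. As a result, exact embeddability is undecidable in nonnegative curvature and for the transport distances in Theorem~\ref{thm:transport}. Although each distance between two given point clouds is a linear program, the number of points needed to realize a distance matrix has no computable bound.

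Three questions are not settled here. The first is the realization problem for $\mathcal P_2(\RR^2)$, the only dimension left between Schoenberg's criterion and Theorem~\ref{thm:transport}. Our construction uses one coordinate for each vertex of a triangle and does not apply in the plane. The second is whether undecidability already occurs for a fixed number $K$ of points. The third concerns embeddings with a fixed positive error, to which our obstruction does not apply because it uses exact equality in the curvature inequality.

\end{document}
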